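# Is Well-founded Defeasible Logic a True Defeasible Logic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maher has proposed that the true defeasible logics are the well-behaved ones, leaving the well-founded defeasible logics for further study. We prove that no well-behaved logic, and indeed no stable logic, has the consequences of well-founded defeasible logic. Applicability conditions may use first-order quantification, counting, arbitrary arithmetic and stratified closures. They consult the proof only through membership tests and have no built-in ordering of the theory.

The result follows from an unconditional lower bound. Any deterministic procedure that computes these consequences by using such formulas to add and remove finitely many kinds of tags needs $\Omega(n\log\log n/\log\log\log n)$ tag changes in the worst case, on theories of size $n$ and bounded degree. The same bound holds, in this model, for the well-founded semantics of logic programs and for Büchi games. We also characterise what well-behaved logics compute, and show that the obstacle disappears if stability is dropped.

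## 1 Introduction

Defeasible logics draw conclusions from rules that admit exceptions. Traditionally they do so by linear proofs: tagged literals are appended one at a time, and nothing is withdrawn. The logics $DL(\partial)$ [1] and $DL(\partial_{||})$ [14] have this form, and the former can be evaluated in linear time [11].

A second family of logics can also reject circular arguments. It includes well-founded defeasible logic (WFDL) [13] and the logics NDL and ADL [15,16], all closely related to the well-founded semantics of logic programs [20]. The standard algorithm for that semantics takes quadratic time [19], and has proved difficult to improve [10].

Maher [12] asked which logics should count as defeasible logics, and answered with the class of *well-behaved* logics. The central requirement is *stability*: an inference that is available remains available when other conclusions are added to the proof. He sets the well-founded logics aside because they are not presented by linear proofs, and leaves the extension to them open.

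It is natural to ask whether this is only a matter of presentation. A well-behaved logic may use any number of auxiliary tags, test that a conclusion is absent, and refer to previously computed closures. A closure already suffices to detect a circular argument. Some ingenious choice of inference rules might therefore yield exactly the consequences of WFDL.

In this paper we show that no such choice exists, for the language of applicability conditions fixed in Section 2. That language has counting and arbitrary arithmetic, but sees a proof only as a set and a theory only up to isomorphism.

We first show that well-behaved logics correspond exactly to deterministic procedures that attach tags to literals and never remove them. Such a procedure makes linearly many changes. We then prove that computing WFDL takes superlinearly many changes, *even if tags may be removed and reused*. The bound concerns these tagging procedures, not arbitrary algorithms. It needs no complexity-theoretic hypothesis and no monotonicity assumption.

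The closest earlier lower bound known to us is that of Parys [17]: two nested fixpoints over an $n$-element set require $\Omega(n^2/\log n)$ queries to a black-box monotone function. Here the whole theory is visible to every condition. Strictness of the $\mu$-calculus alternation hierarchy [3] does not give our result either, because stable rules can simulate inflationary inductions, which go beyond the $\mu$-calculus [5].

Our proof borrows several techniques. We splice computations in the manner of Hennie's crossing sequences [7], using the locality of counting logics [8,9]. We maintain a dense set of inputs through successive phases, as in adversary arguments for communication complexity [6,18], using the entropy argument of Shearer's lemma [4].

The paper is organised as follows. Section 2 gives the definitions, and Section 3 characterises the well-behaved logics. Section 4 constructs a family of hard theories, and Section 5 proves the lower bound. Section 6 applies it to defeasible logics, logic programs and games. Section 7 concludes.

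## 2 Defeasible Logics

We write $[n]$ for $\{1,\dots,n\}$. Logarithms are to base 2.

### 2.1 Defeasible Theories

A defeasible theory $D=(F,R,>)$ consists of a finite set $F$ of literals (the facts), a finite set $R$ of propositional rules, and an acyclic superiority relation on $R$. A rule $r$ has a set $A(r)$ of literals as its body and a literal as its head. It is strict, defeasible (written $\Rightarrow$), or a defeater. $R[q]$ is the set of rules with head $q$, and $R_{sd}[q]$ omits the defeaters. The complement of $q$ is ${\sim}q$.

We regard $D$ as a finite relational structure. Its *elements* are its rules, its propositions (or atoms) and their negations. Unary relations identify the positive literals, the negative literals, the facts and each kind of rule. Binary relations give complements, heads, body membership and superiority.

The *size* of $D$ is its number of elements. Two elements are *adjacent* if a binary relation links them, and the *degree* of $D$ is the largest number of neighbours of an element.

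### 2.2 Inference Rules

The terms permitted in applicability conditions are left partly open in [12]. A lower bound requires a definite language, and we use the following one throughout.

**Definition 1.** *Formulas* are those of first-order logic with counting. Variables range over elements or over $\mathbb N$, and both kinds may be quantified. Numerical terms are built from number variables, counting terms $|\{\bar x\mid\varphi\}|$ over tuples of elements, and arbitrary functions on $\mathbb N$. The atomic formulas are equality, the relations of $D$, arbitrary predicates on $\mathbb N$, and membership tests $t\,x\in X$, where $t$ is a tag and $X$ names a set of tagged elements.

Thus a formula cannot inspect positions or repetitions in a proof, nor the spelling or textual order of literals and rules. Some such restriction is necessary: given an ordering of the elements, one arithmetical formula could encode any algorithm.

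A *defeasible logic* has finitely many tags, each of the form $+d$ or $-d$. Each tag $t$ has one inference rule

> We may append $t\,q$ to $P$ if $C_t$

where the formula $C_t$ is in negation normal form and has the literal $q$ as its free variable. A *proof* is a sequence built by these rules, and a *consequence* is a member of some proof. We identify a proof with its set of members when the order is irrelevant.

A *closure* is the set of all consequences whose tags lie in a given set. Conditions may test membership in $P$ and in closures. As in [12], closures are stratified: each tag has a *rank* in $\mathbb N$, and a condition of rank $i$ tests $P$ only for tags of rank at most $i$ and uses closures only for tags of rank less than $i$.

The following notions are from [12].

- A logic is *stable* if $C_t(P)$ implies $C_t(Q)$ whenever $P$ and $Q$ are proofs and $P$ is a subsequence of $Q$.
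- The *strong negation* $sneg(C)$ exchanges $\wedge$ with $\vee$, $\exists$ with $\forall$, and $+d\,q\in X$ with $-d\,q\in X$. It turns $t\,q\notin X$ into $t\,q\in X$, and negates every other atomic or negated atomic formula. The *Principle of Strong Negation* requires $C_{-d}=sneg(C_{+d})$.
- A set is *coherent* if it contains no pair $+d\,q$, $-d\,q$. A logic is coherent if its set of consequences always is. A closure is *even-handed* if its tags come in pairs $\pm d$.
- A logic is *well-behaved* if it is stable, obeys the Principle, and uses only coherent even-handed closures.

Every logic is taken to contain the usual rules $\pm\Delta$ for strict reasoning [1]. They are stable and coherent, and obey the Principle. We leave them implicit in our constructions.

### 2.3 Well-founded Defeasible Logic

We use the formulation of WFDL [13] by unfounded sets, specialised to finite theories. Let $\Delta$ be the set of literals derivable from the facts by strict rules, and let $T$ and $U$ be sets of literals.

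A literal $q$ is *supported* by $(T,U)$ if $q\in\Delta$, or if all of the following hold:

- ${\sim}q\notin\Delta$;
- some $r\in R_{sd}[q]$ has $A(r)\subseteq T$;
- for each $s\in R[{\sim}q]$, either $A(s)$ meets $U$, or some $r\in R_{sd}[q]$ has $r>s$ and $A(r)\subseteq T$.

A set $X$ disjoint from $\Delta$ is *unfounded* for $(T,U)$ if each $q\in X$ satisfies one of the following:

- ${\sim}q\in\Delta$;
- $A(r)$ meets $U\cup X$ for every $r\in R_{sd}[q]$;
- some $s\in R[{\sim}q]$ has $A(s)\subseteq T$, and $A(r)$ meets $U$ for every $r\in R_{sd}[q]$ with $r>s$.

Starting from $(\emptyset,\emptyset)$, repeatedly add a supported literal to $T$ or an unfounded set to $U$. Both notions are monotone in $(T,U)$, so this construction has a unique limit $(T^*,U^*)$. The sets $T^*$ and $U^*$ are disjoint. They are, respectively, the $+\partial$ and $-\partial$ consequences of WFDL.

**Example 1.** Take the rules $p\Rightarrow p$ and $\Rightarrow\neg p$. The set $\{p\}$ is unfounded, so WFDL infers $-\partial p$ and then $+\partial\neg p$. The logic $DL(\partial)$ infers neither.

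## 3 What does a well-behaved logic compute?

### 3.1 Tagging Procedures

**Definition 2.** A *tagging procedure* consists of finitely many tags and a formula $\varphi_t(x)$ for each tag $t$. A *state* is a set of tagged elements, and the membership tests in $\varphi_t$ refer to the current state. The *run* on $D$ is
$$S_0=\emptyset,\qquad S_{i+1}=\{t\,x\mid \varphi_t(x)\text{ holds in }(D,S_i)\}.$$
The run *halts* when $S_{i+1}=S_i$. Its *work* is the number of tag changes, $\sum_i|S_{i+1}\mathbin{\triangle}S_i|$. For each tag, it *computes* the set of elements with that tag in the final state.

The procedure is *cumulative* if every $\varphi_t$ has "$t\,x$ is in the current state" as a disjunct.

In the terms of finite model theory, these are simultaneous monadic partial fixed-point inductions with counting, and the cumulative ones are the inflationary inductions. A cumulative procedure always halts and does $O(n)$ work on a theory of size $n$. The alternating fixpoint algorithm [19], which erases and recomputes a set of marks in each round, is not cumulative.

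### 3.2 A Characterisation

**Lemma 1.** A logic is stable iff $C_t(P)$ implies $C_t(Q)$ for all tags $t$ and all proofs with $P\subseteq Q$ as sets.

*Proof.* The condition clearly implies stability. Conversely, in a stable logic the concatenation $Q;P$ is a proof, by induction along $P$. It has $P$ as a subsequence, so $C_t(P)$ implies $C_t(Q;P)$. Since $Q;P$ and $Q$ have the same members, $C_t(Q)$ holds. ∎

The next lemma shows that the Principle of Strong Negation can always be met with the help of auxiliary tags.

**Lemma 2.** Suppose the tags of a logic, apart from $\pm\Delta$, are all positive, and that no literal is ever both a $+\mathit{yes}$ and a $+\mathit{no}$ consequence. Then there is a coherent logic obeying the Principle whose $+d$ and $-d$ consequences are these two sets. It uses no additional closures, and it is stable if the original logic is.

*Proof.* For each positive tag $+t$ other than $+\Delta$, replace its condition $C$ by $C\vee(+t\,q\in P)$. This merely permits repetitions. The Principle gives $-t$ the condition $sneg(C)\wedge(-t\,q\in P)$, so no proof contains a $-t$ conclusion. Now put
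$$C_{+d}=(+\mathit{yes}\,q\in P)\wedge(+\mathit{no}\,q\notin P).$$
Its strong negation is
$$C_{-d}=(-\mathit{yes}\,q\in P)\vee(+\mathit{no}\,q\in P).$$
On proofs, these are equivalent to $+\mathit{yes}\,q\in P$ and $+\mathit{no}\,q\in P$, respectively. This gives the stated consequences and coherence. Stability is preserved, by Lemma 1. ∎

**Theorem 1.** Let $Q^+$ and $Q^-$ assign disjoint sets of literals to each theory. For the language of Definition 1, the following are equivalent.

1. They are the $+d$ and $-d$ consequences of a well-behaved logic.
2. They are the consequences for two tags of a stable logic.
3. They are computed by a cumulative procedure that tags only literals.

The logic in (1) can be chosen to use no closures.

*Proof.* Clearly (1) implies (2).

*(2) implies (3).* Obtain $C'_t$ from $C_t$ by reading both $P$ and each closure from the current state, restricted in the latter case to the closure's tags. Let $\mathit{Done}_i$ say that the state contains every conclusion $t\,q$ of rank less than $i$ for which $C'_t(q)$ holds. The procedure keeps all its tags, and adds a conclusion $t\,q$ of rank $i$ when $C'_t(q)\wedge\mathit{Done}_i$ holds.

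Suppose the state $S$ is a proof and satisfies $\mathit{Done}_i$. We claim that $S$ contains all consequences of rank less than $i$, so that $C'_t$ and $C_t$ agree at $S$ for ranks up to $i$. This is trivial for $i=0$. Suppose $\mathit{Done}_{i+1}$ holds. Then so does $\mathit{Done}_i$, and by induction $S$ contains every conclusion of rank at most $i$ that is applicable at $S$. A consequence of rank at most $i$ has a proof using only such ranks. By induction along that proof and Lemma 1, each of its members is applicable at $S$, and so belongs to $S$. This proves the claim.

Hence each step adds only applicable conclusions. By stability they can be appended one after another, so every state is a proof. In the final state every $\mathit{Done}_i$ holds, by induction on $i$. That state is therefore the set of all consequences.

*(3) implies (1).* We use a three-phase synchroniser, in the spirit of [2]. Call a tagged literal $t\,q$ of the procedure an *item*, and introduce tags $+t^1,+t^2,+t^3$. The *level* of $t\,q$ in $P$ is the largest $l$ with $+t^l q\in P$, or 0 if there is none. Let $\mathit{New}(P)$ be the set of items that the procedure would newly add to the state consisting of the items of level 3. These notions are expressible by formulas.

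We may append $+t^l q$ to $P$ if it is already in $P$, or if

- $l=1$, the item $t\,q$ is in $\mathit{New}(P)$, and no item has level 2; or
- $l=2$, the item has level 1, and every item in $\mathit{New}(P)$ has level at least 1; or
- $l=3$, the item has level 2, and no item has level 1.

Let $S_0\subset\dots\subset S_h$ be the distinct states of the run. For $l\in\{0,1,2\}$, let $P_{3i+l}$ give all three tags to the items of $S_i$ and the first $l$ tags to those of $S_{i+1}\setminus S_i$. This defines a chain $\emptyset=P_0\subset\dots\subset P_{3h}$.

Inspection of the three rules shows that if $P_j\subseteq P\subsetneq P_{j+1}$, the conclusions applicable at $P$ are exactly those of $P_{j+1}$. At $P_{3h}$ they are those of $P_{3h}$. It follows that every proof lies in one of these intervals or equals $P_{3h}$, and that the set of applicable conclusions grows with the proof.

So the logic is stable, by Lemma 1, and $+t^3q$ is a consequence iff $t\,q\in S_h$. Lemma 2 completes the proof. ∎

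## 4 Hard Theories

We now construct theories in which the same atoms must be tested for circularity many times, with the outcome of each test determining the rules that matter in the next.

### 4.1 The Construction

Let $c\ge4$ and $b=4c^2$. The members of $[b]$ are called *blocks*. A *clock of block $u$* is a pair $e=(u,M)$ with $M\subseteq[b]\setminus\{u\}$ and $|M|\le2c$. Let $\mathcal E$ be the set of clocks and $E=|\mathcal E|$. Then $E\ge b$ and $\log E=O(c\log c)$.

A clock $(u,M)$ will be switched off when a block outside $M$ dies. Thus the clocks that survive the death of a set $K$ of blocks are
$$\mathcal E_K=\{(u,M)\in\mathcal E\mid K\subseteq M\}.$$

Choose an integer $m\ge2^{E^2}$, and put
$$k=m^2,\qquad N=bkE,\qquad \Lambda=k\log m.$$
A *setting* is an array in $[m]^{\mathcal E\times[k]}$. For settings $\alpha$ and $\beta$, the theory $D(\alpha,\beta)$ has no facts and has the rules below. Here $e=(u,M)$ ranges over clocks and $j$ over $[k]$.

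The *left part* consists of the rules
$$\mathit{tick}'_{e,\alpha_{e,j}}\Rightarrow w_{u,j}.$$

The *right part* consists of the rules
$$
\begin{array}{ll}
\mathit{on}_e\Rightarrow \mathit{tick}_{e,1}&\\
\{\mathit{tick}_{e,\tau}\}\cup\{w'_{u,j}\mid\beta_{e,j}=\tau\}\Rightarrow \mathit{tick}_{e,\tau+1}&\quad(1\le\tau<m)\\
w'_{u,1},\dots,w'_{u,k}\Rightarrow \mathit{ok}_u&\\
\mathit{dead}_v\Rightarrow \mathit{off}_e&\quad(v\in[b]\setminus M)
\end{array}
$$
and the *conflicting pairs*
$$\Rightarrow \mathit{on}_e,\quad \mathit{off}_e\Rightarrow\neg \mathit{on}_e\qquad\text{and}\qquad \Rightarrow \mathit{dead}_u,\quad \mathit{ok}_u\Rightarrow\neg \mathit{dead}_u.$$
In each pair the second rule is superior to the first.

The *middle part* connects each atom $p$ of the form $\mathit{tick}_{e,\tau}$ or $w_{u,j}$ to $p'$. It does so by a chain of rules $p\Rightarrow p^1\Rightarrow\dots\Rightarrow p^E\Rightarrow p'$ through $E$ new atoms.

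We arrange the elements in *layers* $0,\dots,E+1$. The atoms $\mathit{tick}'$ and $w$ are in layer 0, and the atoms of the right part are in layer $E+1$. Each chain passes in order through the *middle layers* $1,\dots,E$, with one atom in each. A negative literal lies in the layer of its atom, and a rule in the layer of its head.

Let $H$ be the set of rules outside the conflicting pairs, read as Horn clauses. To bound the degree, we make three standard replacements in $H$, separately for each of the two outer layers:

- a long body becomes a chain of two-atom bodies;
- many rules for one atom become a chain of two-way alternatives;
- many body occurrences of one atom are served by a chain of copies of that atom.

The new elements stay in that outer layer. The size grows by a constant factor, and Horn derivability among the original atoms is unchanged. Afterwards each body has at most two atoms, and each atom heads at most two rules and occurs in at most two bodies.

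We say that block $u$ is *dead* if $\mathit{dead}_u\in T^*$. Equivalently, $\mathit{ok}_u\in U^*$.

**Example 2.** Suppose $e$ is the only clock of block $u$ that is not switched off, and that $\alpha_{e,j}=2$ and $\beta_{e,j}=1$. Then $w_{u,j}$ needs the second tick, which in turn needs $w_{u,j}$. The block dies through this circularity.

### 4.2 Properties

The lower bound uses only the following facts about these theories.

**Proposition 1.** There is an absolute constant $\kappa$ such that the following hold.

1. $D(\alpha,\beta)$ has degree at most 5 and size at most $\kappa N$. The middle layers have at most $6N$ elements in total.
2. Adjacent elements lie in equal or consecutive layers. The substructure on layers $\le E$ depends only on $\alpha$, and that on layers $\ge1$ depends only on $\beta$.
3. Suppose all blocks in $K$ are dead and $u\notin K$. If there is a $j$ such that $\alpha_{e,j}>\beta_{e,j}$ for every clock $e\in\mathcal E_K$ of block $u$, then $u$ is dead.
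4. If $|K|\le2c$ and $\alpha,\beta$ agree on the clocks in $\mathcal E_K$, then no block outside $K$ is dead.

*Proof.* There are $Em+bk\le2bk$ chains, each contributing three elements to each middle layer. The outer layers have $O(Ek)$ elements. Parts 1 and 2 now follow from the construction.

Call the atoms $\mathit{on}_e$ and $\mathit{dead}_u$ *inputs*, and the other atoms *ordinary*. No rule opposes an ordinary atom. At every stage $(T,U)$ of the construction in Section 2.3, the following hold, and at the limit their converses hold too.

- (a) An ordinary atom is in $T$ only if it is derivable in $H$ from the inputs in $T$.
- (b) An ordinary atom is in $U$ only if it is not derivable in $H$ from the inputs outside $U$.
- (c) $\mathit{on}_e\in U$ only if $\mathit{off}_e\in T$, and $\mathit{dead}_u\in T$ only if $\mathit{ok}_u\in U$.

Statements (a) and (c) and their converses are immediate from the definitions. For (b), every rule for an ordinary atom in $U$ has a body atom in $U$. So a derivation from inputs outside $U$ never enters $U$. Conversely, the ordinary atoms with no such derivation form an unfounded set.

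For part 3, each $e\notin\mathcal E_K$ has $\mathit{off}_e\in T^*$, and hence $\mathit{on}_e\in U^*$. Suppose $w_{u,j}$ is derivable from the inputs outside $U^*$, and take a shortest derivation. It uses $\mathit{tick}_{e,\alpha_{e,j}}$ for some clock $e$ of block $u$. This requires $\mathit{on}_e$, so $e\in\mathcal E_K$, and it requires all earlier ticks of $e$.

Since $\beta_{e,j}+1\le\alpha_{e,j}$, the derivation contains $\mathit{tick}_{e,\beta_{e,j}+1}$. That atom requires an earlier derivation of $w_{u,j}$, a contradiction. So $\mathit{ok}_u$ is not derivable either, and $u$ is dead.

For part 4, suppose otherwise. Consider the stage just before the first $\mathit{dead}_u$ with $u\notin K$ enters $T$, and let $e=(u,K)$. By (a), $\mathit{off}_e\notin T$, and so $\mathit{on}_e\notin U$ by (c).

The settings agree on $e$. By induction on $\tau$, we can therefore derive from $\mathit{on}_e$ the atom $\mathit{tick}_{e,\tau}$ and every $w'_{u,j}$ with $\alpha_{e,j}\le\tau$. Hence $\mathit{ok}_u$ is derivable, and $\mathit{ok}_u\notin U$ by (b). So $\mathit{dead}_u$ is not supported, a contradiction. ∎

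## 5 The Lower Bound

### 5.1 Locality

We regard a state as a collection of unary relations added to $D$. The *$\rho$-type* of an element $x$ is the isomorphism type of the substructure of elements within distance $\rho$ of $x$, with $x$ distinguished. The *census* of a set of elements gives the number of its members of each $\rho$-type.

We use the Hanf-locality of first-order logic with counting and arbitrary numerical predicates [8], in the following standard form (see [9, Chapters 4 and 8]).

**Lemma 3.** For every formula $\varphi(x)$ and every sufficiently large $\rho$, the following holds. If two finite structures have the same census of $\rho$-types, and an element $a$ of the first has the same $\rho$-type as an element $a'$ of the second, then $\varphi(a)$ holds in the first iff $\varphi(a')$ holds in the second.

### 5.2 Dense Sets of Settings

For $J\subseteq\mathcal E$, let $\Omega(J)=[m]^{J\times[k]}$. The *deficiency* of a nonempty $X\subseteq\Omega(J)$ is
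$$\operatorname{def}(X)=|J|\Lambda-\log|X|.$$
Thus $X$ has density $2^{-\operatorname{def}(X)}$ in $\Omega(J)$.

Deficiency will measure what a procedure has found out about the settings. The next lemma says that by killing two suitable blocks we can make almost all of this knowledge irrelevant.

**Lemma 4.** Let $|K|\le2c-2$, and let $X\subseteq\Omega(\mathcal E_K)$ have deficiency at most $b\Lambda/32$. Then there are distinct blocks $u,v\notin K$, an index $j$, a set $Z\subseteq\Omega(\mathcal E_{K\cup\{u,v\}})$ and maps $f,g:Z\to X$ such that:

1. $\operatorname{def}(Z)\le\Lambda$;
2. $f(z)$ and $g(z)$ both extend $z$;
3. $f(z)_{e,j}>g(z')_{e,j}$ for all $z,z'\in Z$ and all clocks $e\in\mathcal E_K$ of blocks $u$ and $v$.

*Proof.* *Choosing the blocks.* Order the clocks in $\mathcal E_K$, and let $\xi$ be uniformly distributed on $X$. Writing $\mathbf H$ for entropy, put
$$\delta_e=\Lambda-\mathbf H(\xi_e\mid\xi_{e'},\,e'<e)\ge0.$$
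By the chain rule, $\sum_e\delta_e=\operatorname{def}(X)$. Removing conditions cannot decrease entropy, so the projection of $X$ to any $J\subseteq\mathcal E_K$ has deficiency at most $\sum_{e\in J}\delta_e$.

Choose a pair $\{u,v\}$ uniformly among the blocks outside $K$, of which there are at least $b/2$. Let $B$ be the set of clocks in $\mathcal E_K$ of blocks $u$ and $v$, and let $J=\mathcal E_{K\cup\{u,v\}}$. These sets are disjoint, since a clock's own block is not in its set $M$.

A given clock lies in $B$ with probability at most $4/b$. It lies in $J$ with probability at most $(2c/(b/2))^2=4/b$. We can therefore fix a pair for which the projection $Y$ of $X$ to $B\cup J$ satisfies
$$\operatorname{def}(Y)\le\frac8b\cdot\frac{b\Lambda}{32}=\frac\Lambda4.$$

*Choosing the maps.* Call $z\in\Omega(J)$ *rich* if the fibre $Y_z=\{y\in\Omega(B)\mid(y,z)\in Y\}$ has density greater than $2^{-\Lambda/2}$. The rich points have density at least
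$$2^{-\Lambda/4}-2^{-\Lambda/2}\ge2^{-\Lambda/2}.$$

Let $z$ be rich. Since $m\ge E^2$, we have $2^{-\Lambda/2}=m^{-k/2}\ge(|B|/m)^k$. The fibre is contained in the product of its $k$ column projections. So for some $j$, the columns $(y_{e,j})_{e\in B}$ with $y\in Y_z$ take more than $|B|m^{|B|-1}$ values.

Partition $[m]^B$ into lines parallel to $(1,\dots,1)$. Each line has exactly one point with least coordinate 1, so there are at most $|B|m^{|B|-1}$ lines. Two distinct columns therefore lie on one line, and one exceeds the other in every coordinate. Lifting them to $X$, we obtain extensions $f(z),g(z)\in X$ of $z$ and an index $j(z)$ with
$$f(z)_{e,j(z)}>g(z)_{e,j(z)}\qquad\text{for all }e\in B.$$

*Making the choice uniform.* The index $j(z)$ and the column $(f(z)_{e,j(z)})_{e\in B}$ together take at most $km^E\le2^{\Lambda/2}$ values. Let $Z$ be a largest set of rich points on which both are constant, and let $j$ be the common index. Then $\operatorname{def}(Z)\le\Lambda$. For $z,z'\in Z$ and $e\in B$,
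$$f(z)_{e,j}=f(z')_{e,j}>g(z')_{e,j}.\qquad∎$$

### 5.3 The Adversary

**Theorem 2.** Suppose a tagging procedure halts and computes the $+\partial$ consequences of WFDL on every theory of degree at most 5. Then there is $\varepsilon>0$ such that, for all sufficiently large $n$, it does work at least
$$\varepsilon\,n\,\frac{\log\log n}{\log\log\log n}$$
on some such theory of size at most $n$. The same holds for the $-\partial$ consequences.

*Proof.* Fix $\rho\ge1$ so that Lemma 3 applies to all formulas of the procedure. Constants in $O(\cdot)$ may depend on the procedure, but not on $c$ or $m$. Since the degree is bounded, there are $O(1)$ possible $\rho$-types, and one tag change alters the types of $O(1)$ elements.

Let $c$ be sufficiently large, let $m\ge2^{E^2}$, and put
$$W=\lceil N/(2^{13}\rho)\rceil\le N/(2^{12}\rho).$$
We show that the procedure does work at least $cW$ on some $D(\alpha,\beta)$.

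**The invariant.** For $i=0,\dots,c$ we construct:

- a set $K_i$ of $2i$ blocks and a time $\theta_i$;
- a set $Z_i\subseteq\Omega(\mathcal E_{K_i})$ with $\operatorname{def}(Z_i)\le\Lambda$;
- for each $z\in Z_i$, settings $\alpha_z$ and $\beta_z$ that both extend $z$.

Write $D[z,z']$ for $D(\alpha_z,\beta_{z'})$. We require the following for all $z,z'\in Z_i$.

- **(I1)** Every block in $K_i$ is dead in $D[z,z']$.
- **(I2)** In the run on $D[z,z']$, the state at time $\theta_i$ on layers $\le E$ depends only on $z$, and on layers $\ge1$ only on $z'$.
- **(I3)** That run has done work at least $iW$ by time $\theta_i$.

For $i=0$, take $K_0=\emptyset$, $\theta_0=0$, $Z_0=\Omega(\mathcal E)$ and $\alpha_z=\beta_z=z$. Now suppose the invariant holds for some $i<c$.

**Recording one phase.** For $z\in Z_i$, let $\mathcal R_z$ be the run on $D[z,z]$. Let $\theta$ be the first time after $\theta_i$ at which either $S_\theta=S_{\theta-1}$ or the work since $\theta_i$ has reached $W$. Between times $\theta_i$ and $\theta-1$ there are fewer than $W$ changes, with at least one in each step. Hence $\theta-\theta_i\le W$.

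For $h=\rho,3\rho,5\rho,\dots$ with $h+\rho\le E$, the *window at $h$* consists of layers $h-\rho+1,\dots,h+\rho$. These windows are disjoint, and there are at least $E/(4\rho)$ of them. Choose one in which $\mathcal R_z$ makes at most
$$4\rho W/E\le bk/2^{10}$$
changes between times $\theta_i$ and $\theta-1$. Call layers $\le h$ the *left side* and the other layers the *right side*.

The *record* of $z$ consists of:

- **(R1)** $\theta$, $h$, and whether $S_\theta=S_{\theta-1}$;
- **(R2)** the time, element and tag of every change in the window between times $\theta_i$ and $\theta-1$;
- **(R3)** the census of each side at each time $\theta_i,\dots,\theta-1$, with types taken in the whole structure;
- **(R4)** the state on all middle layers at time $\theta$, and the work done on each side between times $\theta_i$ and $\theta$.

We bound the number of records. Since $N\le m^2\log m$, an entry of (R2) has $O(N^2)<m^5$ possible values. Padding the list to a fixed length, we can encode (R2) in at most $5b\Lambda/2^{10}<b\Lambda/128$ bits.

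For (R3), give the two initial censuses in $O(\log N)$ bits. Then list each change of an element's type by its side, old type and new type, with a marker at the end of each step. The elements themselves need not be named. This takes $O(W)$ symbols from an alphabet of size $O(1)$.

Items (R1) and (R4) take $O(N)$ bits. Since $\log m\ge E^2$, we have $N\le b\Lambda/E$. So for large $c$, items (R1), (R3) and (R4) together take at most $b\Lambda/128$ bits.

There are thus at most $2^{b\Lambda/64}$ records. Let $X\subseteq Z_i$ be a largest set of points with a common record. As $b\ge64$,
$$\operatorname{def}(X)\le\Lambda+b\Lambda/64\le b\Lambda/32.$$
From now on, $\theta$ and $h$ are those of this record.

**Splicing runs.** Let $x,x'\in X$, and call the run on $D[x,x']$ the *mixed run*. We claim that at each time from $\theta_i$ to $\theta$ it agrees with $\mathcal R_x$ on the left side and with $\mathcal R_{x'}$ on the right side.

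At time $\theta_i$ this follows from (I2), which also shows that $\mathcal R_x$ and $\mathcal R_{x'}$ then agree on the middle layers. By (R2), they agree on the window up to time $\theta-1$.

Suppose the claim holds at a time $s<\theta$. Then the mixed run agrees with $\mathcal R_x$ on layers $\le h+\rho$, and with $\mathcal R_{x'}$ on layers $\ge h-\rho+1$. By Proposition 1(2), each left element has the same $\rho$-type as in $\mathcal R_x$, and each right element has the same $\rho$-type as in $\mathcal R_{x'}$.

By (R3), all three runs therefore have the same total census at time $s$. Lemma 3 shows that left elements are updated as in $\mathcal R_x$ and right elements as in $\mathcal R_{x'}$. This proves the claim.

**Killing two blocks.** Apply Lemma 4 to $K_i$ and $X$, obtaining $u,v,j,Z,f,g$. Put
$$K_{i+1}=K_i\cup\{u,v\},\qquad Z_{i+1}=Z,\qquad\theta_{i+1}=\theta.$$
To $z\in Z$ assign the settings $\alpha_{f(z)}$ and $\beta_{g(z)}$, both of which extend $z$. The theory for a pair $z,z'\in Z$ is then $D[x,x']$, where $x=f(z)$ and $x'=g(z')$.

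The blocks of $K_i$ are dead in $D[x,x']$, by (I1). By Lemma 4(3) and Proposition 1(3), so are $u$ and $v$. This gives (I1) for $i+1$.

By (R4), $\mathcal R_x$ and $\mathcal R_{x'}$ agree on the middle layers at time $\theta$. At that time the mixed run therefore agrees with $\mathcal R_x$ on layers $\le E$, and with $\mathcal R_{x'}$ on layers $\ge1$. This gives (I2).

Suppose the record says that $S_\theta=S_{\theta-1}$. Then $\mathcal R_x$ and $\mathcal R_{x'}$ have halted. By the claim, the mixed run has halted too, with the same tags on $\mathit{dead}_u$ and $\mathit{ok}_u$ as in $\mathcal R_{x'}$. But $u$ is dead in $D[x,x']$, whereas it is not dead in $D[x',x']$, by Proposition 1(4) applied to $K_i$. This contradicts the correctness of the procedure, for either $+\partial$ or $-\partial$.

So the two amounts of work in (R4) sum to at least $W$. By the claim, the mixed run does exactly these amounts on its two sides. This gives (I3), and completes the induction.

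**Choosing the parameters.** The set $Z_c$ is nonempty, so some $D(\alpha,\beta)$ requires work at least $cW=\Omega(cN)$.

Given $n$, take the largest $c$ with $\kappa bE\,2^{2E^2}\le n$, and then the largest $m$ with $\kappa bEm^2\le n$. Then $m\ge2^{E^2}$, the theories have size at most $n$, and $N\ge n/(4\kappa)$. Since $\log E=O(c\log c)$, the maximality of $c$ gives $\log\log n=O(c\log c)$. Hence $c=\Omega(\log\log n/\log\log\log n)$, as required. ∎

## 6 Well-founded Logics are not Well-behaved

We can now answer the question of the title.

**Theorem 3.** No stable defeasible logic, in the sense of Section 2.2, has a tag whose consequences are the $+\partial$ consequences of WFDL, or a tag whose consequences are the $-\partial$ consequences. This holds even on theories of degree at most 5. In particular, no well-behaved logic in that sense has the consequences of WFDL.

*Proof.* By Theorem 1, the consequences of such a tag would be computed by a cumulative procedure. That procedure does $O(n)$ work, contrary to Theorem 2. ∎

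One might suspect that linear proofs are at fault, since an unfounded set must be refuted all at once. The next proposition shows that the obstacle is stability.

**Proposition 2.** There is a coherent defeasible logic that meets every requirement of well-behaviour except stability, and whose $\pm d$ consequences on every theory are the $\pm\partial$ consequences of WFDL.

*Proof.* Use tags $+\mathit{yes}$, $+\mathit{no}$ and $+\mathit{suspect}$. Let $T_P$, $U_P$ and $X_P$ be the sets of literals with these tags in $P$. The inference rules are:

> We may append $+\mathit{suspect}\,q$ to $P$ if *true*.
>
> We may append $+\mathit{yes}\,q$ to $P$ if $q$ is supported by $(T_P,U_P)$.
>
> We may append $+\mathit{no}\,q$ to $P$ if $q\in X_P$ and $X_P$ is unfounded for $(T_P,U_P)$.

These conditions are first-order, using the $\pm\Delta$ closure for $\Delta$. By monotonicity, every proof has $T_P\subseteq T^*$ and $U_P\subseteq U^*$.

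Conversely, a proof can follow the construction of Section 2.3, keeping $X_P=U_P$ between stages. To add an unfounded set $X$, first mark its members as suspect. The set $U_P\cup X$ is unfounded, because unfounded sets remain unfounded at later stages and are closed under union. So every member of $X$ can then be tagged $+\mathit{no}$.

Thus the $+\mathit{yes}$ and $+\mathit{no}$ consequences are $T^*$ and $U^*$. Now apply Lemma 2. ∎

Definition 2 makes sense for any kind of finite relational structure, and the proof of Theorem 2 uses only Proposition 1. This lets us transfer the bound to other formalisms.

A normal logic program is a structure of atoms and rules, with relations for heads, positive bodies and negative bodies. A Büchi game is a directed graph whose vertices are divided between two players, Prover and Refuter. Prover wins a play if it visits designated accepting vertices infinitely often.

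**Corollary 1.** The lower bound of Theorem 2 holds for tagging procedures that compute any of the following on structures of degree at most 5:

1. the provable literals of NDL, or of ADL, with minimal conflict sets;
2. the true atoms of a propositional normal logic program under the well-founded semantics;
3. the winning region of Prover in a Büchi game.

In particular, none of these is computed by a cumulative procedure.

*Proof.* For (1), negative literals occur in no body of $D(\alpha,\beta)$. On its atoms, support and unfoundedness in NDL and ADL [15, Definitions 2 and 3] coincide with the notions of Section 2.3.

For (2), replace the conflicting pairs by $\mathit{on}_e\leftarrow\mathtt{not}\ \mathit{off}_e$ and $\mathit{dead}_u\leftarrow\mathtt{not}\ \mathit{ok}_u$. Statements (a)–(c) in the proof of Proposition 1 hold for the construction of the well-founded model, and the rest of that proof is unchanged.

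For (3), take as vertices the atoms and rules of $H$ before degree reduction, omitting the atoms $\mathit{dead}$ and $\mathit{off}$ and the rules that mention them. At an ordinary atom Prover chooses a rule for it, and at a rule Refuter chooses a body atom. The accepting vertices are the atoms $\mathit{on}_{(u,M)}$, from which Refuter moves to any $\mathit{ok}_v$ with $v\notin M$.

Reduce degrees by inserting non-accepting vertices in the outer layers. Then parts 1 and 2 of Proposition 1 hold. Call $u$ dead if Refuter wins from $\mathit{ok}_u$.

For part 3, Refuter steers the play from $\mathit{ok}_u$ to $w_{u,j}$, where Prover chooses a clock $e=(u,M)$. If $e\in\mathcal E_K$, Refuter descends to tick $\beta_{e,j}+1$ and returns to $w_{u,j}$ without meeting an accepting vertex. Otherwise Refuter descends to $\mathit{on}_e$ and moves to $\mathit{ok}_v$ for some $v\in K\setminus M$, which is dead. Refuter wins every such play.

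For part 4, Prover always chooses the clock $e=(u,K)$ in a block $u\notin K$. Since the settings agree on $e$, each excursion from this clock through an atom $w'_{u,j}$ returns to a strictly earlier tick. The play therefore reaches $\mathit{on}_e$, and then continues in a block outside $K$. So it visits accepting vertices infinitely often. ∎

## 7 Conclusion

For conditions in first-order logic with counting that consult a proof by membership, we have identified what the well-behaved logics compute: they are the cumulative tagging procedures on literals. Well-founded defeasible reasoning lies outside this class, however many auxiliary tags and closures are used. It remains out of reach when tags may be withdrawn, as long as the total number of changes is linear.

An account of defeasible logics that includes the well-founded ones must therefore relax stability, or enlarge what a proof may record or a condition may inspect. Proposition 2 shows that relaxing stability suffices.

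Several questions remain:

- the true amount of work needed by tagging procedures for WFDL, between our bound and the quadratic cost of the alternating fixpoint;
- whether the bound extends to randomised procedures;
- whether a natural weakening of stability admits the well-founded logics while still guaranteeing coherence.
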